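# The Limits of Graphical Identification Conditions for Recursive Models With Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article shows that no condition of bounded width in counting logic is both necessary and sufficient for the identification of recursive linear models from the covariance matrix. Such conditions can trace paths, compute flows, count and iterate, and they include the bow-free and half-trek criteria. For infinitely many $n$ we construct two diagrams on $n$ variables that cannot be distinguished below a width proportional to $n$. One is identified almost everywhere, and the other admits infinitely many solutions. No complexity assumption is used. In both diagrams every variable has at most two parents and no two bows touch. We also show that deciding local identification is polynomial-time equivalent to deciding whether a symbolic determinant vanishes.

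---

An investigator who draws a path diagram would like to know, before collecting data, whether its parameters are determined by the covariance matrix (Rigdon, 1995). Brito and Pearl (2002) gave an answer that requires only a look at the diagram. A recursive model is identified if it contains no *bow*, that is, no pair of variables joined both by an arrow and by an error correlation. They also noted that no necessary and sufficient criterion was known.

Increasingly powerful sufficient conditions followed, including the G-criterion (Brito & Pearl, 2006), the half-trek criterion (Foygel, Draisma, & Drton, 2012), determinantal criteria (Weihs et al., 2018) and auxiliary cutsets (Kumor, Cinelli, & Bareinboim, 2020). Foygel et al. also gave a necessary condition. A gap remains between the two kinds.

There has been reason to expect that further refinement would close it. Complete graphical criteria exist for nonparametric models (Shpitser & Pearl, 2006), for identification at every parameter value (Drton, Foygel, & Sullivant, 2011) and for non-Gaussian errors (Tramontano, Drton, & Etesami, 2024). For diagrams whose arrows form a tree, van der Zander (2026) replaced the randomized algebraic test of Gupta and Bläser (2024) by a count of nodes and components. The hardness theorem of Dörfler, van der Zander, Bläser, and Liśkiewicz (2024) is no obstacle, since it concerns uniqueness at a given numerical covariance matrix. Moreover, *local* identification can be tested in randomized polynomial time, so one cannot expect NP-hardness to explain why it has no graphical characterization.

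This article proves that refinements based on paths, flows and counts cannot close the gap. We construct pairs of diagrams that look the same to all such conditions, although one is identified by rational formulas and the other is not even locally identified (Theorem 1). The diagrams have at most two parents per variable and pairwise disjoint bows. We then determine the complexity of local identification, which is that of testing a symbolic determinant (Theorem 2). An efficient deterministic criterion of any other kind would therefore yield lower bounds in complexity theory.

Both results rest on one construction, in which assumptions of uncorrelated errors add and multiply. Identification then depends on whether a polynomial vanishes identically. To hide this polynomial from graphical conditions, we adapt the parity construction that Cai, Fürer, and Immerman (1992) devised for graph isomorphism.

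## LINEAR RECURSIVE MODELS

A linear model consists of equations

$$Y_j=\sum_i c_{ji}Y_i+e_j,\qquad j=1,\dots,n,$$

and a positive definite error covariance matrix $\Psi=(\psi_{ij})$. Its path diagram has a node for each variable, an *arrow* $i\to j$ when $c_{ji}$ is a free parameter, and an *arc* $i\leftrightarrow j$ when $\psi_{ij}$ is. The other coefficients and off-diagonal covariances are zero. The model is *recursive* if the arrows form no directed cycle. The parameters $\theta=(C,\Psi)$ determine

$$\Sigma(\theta)=(\sigma_{ij})=(I-C)^{-1}\Psi(I-C)^{-T}. \tag{1}$$

The *fiber* of $\theta$ is the set of all $\theta'$ with $\Sigma(\theta')=\Sigma(\theta)$. We use three senses of identification, in increasing strength. A model is

- *locally identified* if the fiber of almost every $\theta$ is finite;
- *identified* if the fiber of almost every $\theta$ is $\{\theta\}$;
- *rationally identified* if, in addition, $\theta$ is almost everywhere a rational function of $\Sigma(\theta)$.

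We use freely the fact that a nonzero polynomial vanishes only on a null set (Okamoto, 1973).

Fibers can be described through residuals, as in Foygel et al. (2012) and van der Zander (2026). Given alternative coefficients $C'$, put $\delta_{ji}=c_{ji}-c'_{ji}$ and

$$r_j=Y_j-\sum_i c'_{ji}Y_i=e_j+\sum_i\delta_{ji}Y_i .$$

The covariance matrix of the residuals is positive definite and is the only candidate for $\Psi'$. Hence $C'$ occurs in the fiber of $\theta$ if and only if

$$\operatorname{cov}(r_i,r_j)=0\quad\text{for all } i\ne j \text{ not joined by an arc.} \tag{2}$$

It remains to say which conditions on a diagram we consider.

### Definition 1

A *counting formula* uses symbols $\xi,\eta,\dots$, called *pointers*, that range over nodes. It is built from the statements $\xi=\eta$, $\xi\to\eta$ and $\xi\leftrightarrow\eta$ by "and," "or," "not," and the quantifiers "there are at least $\nu$ nodes $\xi$ such that," for integers $\nu\geq 1$. Pointers may be reused. The *width* of a formula is the number of distinct pointers in it. A *sentence* is a formula with no free pointer.

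A *counting condition of width $k(n)$* is a property of diagrams that, for each $n$, is expressed on diagrams with $n$ nodes by a sentence of width at most $k(n)$. Conditions on individual arrows are defined likewise, using two free pointers.

For example, being bow-free has width two. The existence of a directed path has width three, because a path can be extended one step at a time while earlier pointers are reused. There is no limit on the length of a formula, and unrelated formulas may be used for different $n$. Maximum flows, linear programs and iteration to a fixed point also have bounded width (see Relations to Existing Conditions).

## IDENTIFICATION AND COUNTING CONDITIONS

Let $\mathcal D$ be the class of recursive diagrams in which every node has at most two parents and no two bows share a node.

### Theorem 1

There is a constant $\varepsilon>0$ such that, for infinitely many $n$, the class $\mathcal D$ contains diagrams $G$ and $G'$ on $n$ nodes with the following properties.

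1. $G$ and $G'$ satisfy the same counting sentences of width at most $\varepsilon n$.
2. $G$ is rationally identified.
3. $G'$ is not locally identified. For almost every $\theta$, the coefficient of each of its bows takes infinitely many values on the fiber.

### Corollary 1

No counting condition of width $o(n)$, and in particular none of bounded width, is necessary and sufficient on $\mathcal D$ for identification in any of the three senses.

Moreover, let a counting condition on arrows have width $o(n)$ and be sufficient for the identification of the arrow's coefficient. For large $n$ it certifies no bow of $G$, although every parameter of $G$ is identified.

**Proof.** The first statement is immediate. For the second, the sentence "some bow satisfies the condition" is false in $G'$, and is therefore false in $G$. ∎

The order of the bound is optimal, since $n$ pointers suffice to describe a diagram on $n$ nodes completely.

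The next theorem applies to tests of any form. *Edmonds' problem* (Edmonds, 1967) asks whether $\det M(x)$ is a nonzero polynomial, where the entries of the square matrix $M(x)$ are affine forms, with integer coefficients, in indeterminates $x_1,x_2,\dots$.

### Theorem 2

1. From $M(x)$ one can construct in polynomial time a diagram in $\mathcal D$ that is rationally identified if $\det M(x)\not\equiv0$, and is not locally identified otherwise.
2. From any recursive diagram one can construct in polynomial time a matrix $M(x)$ such that $\det M(x)\not\equiv0$ if and only if the diagram is locally identified.

The proofs proceed by translating systems of linear equations into diagrams.

### Definition 2

A *scheme* consists of finitely many *unknowns*, finitely many *indeterminates*, and a finite list of equations of the forms

$$u=v,\qquad u+v=w,\qquad v=x\,u,$$

where $u,v,w$ are unknowns and $x$ is an indeterminate. The unknowns in an equation may coincide, except in the first form. Solutions are taken over the field of rational functions in the indeterminates. The scheme is *determinate* if its only solution is zero.

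### Definition 3

The diagram $G(S)$ of a scheme $S$ has four *causes* $R,A,B,T$, with arrows $R\to A$ and $R\to B$ and no arcs among them.

To *feed* a node $j$ from a cause $P$ is to add two new nodes $m,z$ and the edges

$$P\to m\to j,\qquad z\to m,\qquad z\leftrightarrow m,\qquad z\leftrightarrow j .$$

The nodes $m$ and $z$ have no other edges. The remaining nodes are listed in the table.

| Node | One for each | Fed from | Arcs to causes | Tested against |
|---|---|---|---|---|
| instrument $x$ | indeterminate $x$ | none | $A,B$ | |
| port $u^P$ | unknown $u$ and $P\in\{A,B,R\}$ | $T$ | $P,T$ | |
| gate | unknown $u$ | $A$ | all four | $u^A,u^R$ |
| gate | unknown $u$ | $B$ | all four | $u^B,u^R$ |
| gate | equation $u=v$ | $A$ | all four | $u^A,v^A$ |
| gate | equation $u+v=w$ | $A$ and $B$ | all four | $u^A,v^B,w^R$ |
| gate | equation $v=xu$ | $A$ and $B$ | all four | $u^A,v^B,x$ |

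A *test* is a pair consisting of a gate and a node in the last column of its row. Any two nodes of the table are joined by an arc unless they form a test. There are no further edges.

The only bows of $G(S)$ are the pairs $z,m$ of the feeds, and every node has at most two parents. Thus $G(S)\in\mathcal D$. Its number of nodes is linear in the size of $S$.

### Lemma 1

If $S$ is determinate, then $G(S)$ is rationally identified. Otherwise, the fiber of almost every $\theta$ is infinite. If $S$ has a solution in which every unknown is nonzero, then for almost every $\theta$ the coefficient of each bow takes infinitely many values on the fiber.

**Proof.** Write $\lambda=c_{AR}$ and $\mu=c_{BR}$. Outside a null set, all free parameters are nonzero and $\operatorname{cov}(e_m,Y_m)\neq0$ for every feed. Give each indeterminate the value

$$\bar x=-\frac{\mu\,\psi_{xA}}{\lambda\,\psi_{xB}} .$$

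The $\psi_{xA}$ are distinct free parameters. Hence any given nonzero polynomial in the indeterminates is nonzero at $\bar x$ for almost every $\theta$. We go through the equations (2).

*Causes and the first arrow of each feed.* Nodes without parents have $r_j=e_j$. The pair $R,A$ gives $\delta_{AR}\psi_{RR}=0$, and similarly for $R,B$. So $r_P=e_P$ for every cause $P$. For a feed $P\to m\to j$, the pair $P,m$ then gives $\delta_{mP}\psi_{PP}=0$. Consequently

$$\delta_{AR}=\delta_{BR}=\delta_{mP}=0,\qquad r_m=e_m+\delta_{mz}Y_z .$$

*Pairs that impose nothing further.* The errors $e_m,e_z$ of a feed of $j$ are uncorrelated with all errors other than $e_m,e_z,e_j$. These three errors occur only in $r_m,r_z,r_j$, since $j$ has no children. So every remaining equation involving $m$ or $z$ holds automatically, except the one for the pair $m,j$.

The equations between two causes, or between a cause and an instrument, involve unchanged residuals. Those between a port and a cause also hold, because the cause in question is $R$, $A$ or $B$, and its error is uncorrelated with the port's parent. Gates have arcs to all causes. Only the tests and the pairs $m,j$ remain.

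*Tests.* For a feed $P\to m\to j$, put $\Delta_{jP}=c_{mP}\delta_{jm}$. Put $\Delta_{jP}=0$ if $j$ is not fed from $P$. Then

$$r_j=e_j+\sum_P\Delta_{jP}Y_P+(\text{a combination of the } e_m,e_z \text{ of the feeds of } j).$$

The last term contributes to no test. Since $Y_T$ is uncorrelated with $Y_A$ and $Y_B$, the test of a gate $g$ against a port $p$ reads

$$\Delta_{pT}\,\psi_{gT}+\Delta_{gA}(\psi_{pA}+\lambda\psi_{pR})+\Delta_{gB}(\psi_{pB}+\mu\psi_{pR})=0. \tag{3}$$

The test of $g$ against an instrument $x$ reads

$$\Delta_{gA}\psi_{xA}+\Delta_{gB}\psi_{xB}=0. \tag{4}$$

Exactly one of $\psi_{pA},\psi_{pB},\psi_{pR}$ is nonzero. Rescale by setting

$$a_g=\frac{\lambda\Delta_{gA}}{\psi_{gT}},\qquad b_g=\frac{\mu\Delta_{gB}}{\psi_{gT}},\qquad
[p]=\begin{cases}-\lambda\Delta_{pT}/\psi_{pA},&p=u^A,\\ -\mu\Delta_{pT}/\psi_{pB},&p=u^B,\\ -\Delta_{pT}/\psi_{pR},&p=u^R.\end{cases}$$

The tests of $g$ against $u^A$, $u^B$, $u^R$ and $x$ become, respectively,

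$$a_g=[u^A],\qquad b_g=[u^B],\qquad a_g+b_g=[u^R],\qquad b_g=\bar x\,a_g. \tag{5}$$

The first gate of an unknown $u$ has $b_g=0$, and the second has $a_g=0$. Together they say that $[u^A]=[u^B]=[u^R]$. Take this number as the value of $u$. By (5), the gate of an equation says precisely that the equation holds at $\bar x$.

The solutions of the tests are therefore in linear bijection with the solutions of $S$ at $\bar x$. Under this bijection, each $\delta_{jm}$ is a nonzero constant times one unknown.

*The pairs $m,j$.* The last equation for each feed is

$$\delta_{jm}\operatorname{cov}(e_m,Y_m)+\delta_{mz}\,(\psi_{zj}+\delta_{jm}\sigma_{zm})=0. \tag{6}$$

Suppose $S$ is determinate. For almost every $\theta$ it has only the zero solution at $\bar x$, so every $\delta_{jm}$ is zero. Equation 6 then gives $\delta_{mz}=0$, and the fiber is $\{\theta\}$.

The solution is also rational. The coefficients $\lambda$, $\mu$ and $c_{mP}$ are simple regression coefficients. Written in terms of $\Sigma$, the tests are linear in the $c'_{jm}$, because the parents of a gate are uncorrelated with the parent of a port. This linear system has full column rank almost everywhere, so Cramer's rule gives the $c_{jm}$. The equation of the pair $m,j$ is then linear in $c'_{mz}$, with nonzero slope $-\psi_{zj}$. Finally, $\Psi=(I-C)\Sigma(I-C)^T$.

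Suppose instead that $S$ has a nonzero solution. Clear its denominators. For almost every $\theta$, its nonzero entries remain nonzero at $\bar x$. Every sufficiently small real multiple of it satisfies the tests and allows (6) to be solved for $\delta_{mz}$. The fiber is therefore infinite. By (6), $\delta_{mz}$ is an injective function of $\delta_{jm}$, which gives the last assertion. ∎

We now build schemes whose determinacy depends on a parity. Let $\Gamma$ be a simple graph with $N$ vertices, each of degree three. For each edge $f$ of $\Gamma$ take two indeterminates $x_{f,0},x_{f,1}$, and put

$$d_f=x_{f,0}-x_{f,1}.$$

For a binary string $\alpha$, let $|\alpha|$ be its number of ones. Bits are added modulo 2.

### Definition 4

A *stage* has an input unknown $s$, an output unknown $t$, a list $(f_1,\dots,f_\ell)$ of edges of $\Gamma$, and a bit $\beta$. It has *inner* unknowns $w_\alpha$ and $q_\alpha$ for all binary strings $\alpha$ of lengths $1$ to $\ell$. For the empty string, $w_\emptyset$ denotes $s$.

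For each $l\in\{1,\dots,\ell\}$, each string $\alpha$ of length $l-1$ and each bit $i$, the stage has the equations

$$q_{\alpha i}=x_{f_l,i}\,w_\alpha,\qquad w_{\alpha i}+q_{\alpha(1-i)}=q_{\alpha i}. \tag{7}$$

For each $\alpha$ of length $\ell-1$, it also has an *exit equation*, indexed by $\alpha$:

$$w_{\alpha i}=t,\qquad\text{where } i\equiv\beta+|\alpha|\pmod 2. \tag{8}$$

Equations 7 determine the inner unknowns from $s$, with $w_{\alpha i}=(-1)^i d_{f_l}w_\alpha$. Every exit equation then says the same thing, namely

$$t=(-1)^\beta d_{f_1}\cdots d_{f_\ell}\,s. \tag{9}$$

### Definition 5

Let $\tau$ assign a bit $\tau_\gamma$ to each vertex $\gamma$ of $\Gamma$. The scheme $S_\tau$ consists of two chains of stages. Both begin at an unknown $s_0$ and end at an unknown $t_0$. Within a chain, the output of each stage is the input of the next. No other unknowns are shared.

- The first chain has one stage for each vertex $\gamma$. Its list consists of the three edges at $\gamma$, and its bit is $\tau_\gamma$.
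- The second chain has one stage for each edge $f$. Its list is $(f,f)$, and its bit is $0$.

All orderings are fixed independently of $\tau$.

The diagrams $G_\tau=G(S_\tau)$ then have a common set of nodes. We write $G_0$ when $\tau$ is zero, and $G_\gamma$ when $\tau$ is one at $\gamma$ alone.

### Lemma 2

If $\sum_\gamma\tau_\gamma$ is odd, then $S_\tau$ is determinate. If it is even, then $S_\tau$ has a solution in which every unknown is nonzero.

**Proof.** Every edge has two ends. By (9), the two chains therefore give

$$t_0=(-1)^{\sum_\gamma\tau_\gamma}\Big(\prod_f d_f^2\Big)s_0\qquad\text{and}\qquad t_0=\Big(\prod_f d_f^2\Big)s_0 .$$

Every other unknown is a nonzero polynomial times $s_0$, and the agreement of these two expressions is the only constraint. In the odd case it forces $s_0=0$. In the even case it holds with $s_0=1$. ∎

Call a connected component of a subgraph of $\Gamma$ *large* if it has more than $N/2$ vertices. There is at most one. The next proof follows the argument of Cai et al. (1992), in which the odd vertex is moved away from whatever a formula is inspecting.

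### Lemma 3

Suppose that deleting any set of at most $2k$ vertices from $\Gamma$ leaves a large component. Then, for every vertex $\gamma$ in the large component of $\Gamma$, the diagrams $G_0$ and $G_\gamma$ satisfy the same counting sentences of width at most $k$.

**Proof.** Assign to each node $j$ a *location* $L(j)$, a set of at most two vertices of $\Gamma$.

- Ports and gates that come from the inner unknowns or equations of the stage of $\gamma$ have location $\{\gamma\}$.
- Those that come from the inner unknowns or equations of the stage of $f$, and the instruments $x_{f,0},x_{f,1}$, have the two ends of $f$ as their location.
- The causes and all other ports and gates have the empty location.
- The two nodes of a feed have the location of the node they feed.

Changing $\tau_\gamma$ changes only the tests of the exit gates in the stage of $\gamma$. Hence:

(i) $G_0$ and $G_\gamma$ have the same edges between nodes whose locations do not contain $\gamma$.

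For a set $F$ of edges of $\Gamma$, define a permutation $\pi_F$ as follows. Exchange $x_{f,0}$ and $x_{f,1}$ for each $f\in F$. In a stage with list $(f_1,\dots,f_\ell)$, flip the $l$th bit of every index string that has one, whenever $f_l\in F$. Leave the inputs and outputs of stages fixed.

This permutes Equations 7 and preserves the position of each unknown within them. It carries the exit equations for the bit $\beta$ to those for the bit $\beta+\#\{l:f_l\in F\}$. The bit of an edge stage is unchanged, since its edge is listed twice. The bit of the stage of $\gamma$ changes by the number of edges of $F$ at $\gamma$. Let $\pi_F$ act correspondingly on instruments, ports, gates and feeds, fixing the causes. We obtain:

(ii) If $F$ is the edge set of a path from $\gamma'$ to $\gamma$, then $\pi_F$ is an isomorphism from $G_{\gamma'}$ to $G_\gamma$. It preserves locations, and it fixes every node whose location contains no vertex of the path.

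Fix $k$ pointers. For an assignment $\mathbf j$ of nodes to some of them, let $L(\mathbf j)$ be the union of the locations of these nodes. We prove the following by induction on the formula $\varphi$.

*Claim.* If $\mathbf j$ assigns all free pointers of $\varphi$, and $\gamma$ lies in the large component of $\Gamma-L(\mathbf j)$, then $\varphi$ holds at $\mathbf j$ in $G_0$ if and only if it holds at $\mathbf j$ in $G_\gamma$.

For atomic formulas this is (i), and the Boolean connectives are immediate. Let $\varphi$ be "there are at least $\nu$ nodes $\xi$ such that $\chi$." We may remove $\xi$ from the assignment, since doing so can only enlarge the large component. Then $\mathbf j$ assigns at most $k-1$ pointers.

Fix a location $L_0$. The set $L(\mathbf j)\cup L_0$ has at most $2k$ vertices. Choose $\gamma'$ in the large component that remains after deleting it. This component lies inside the large component of $\Gamma-L(\mathbf j)$. Hence some path from $\gamma'$ to $\gamma$ avoids $L(\mathbf j)$. Let $F$ be its edge set. For every node $j$ with location $L_0$, the induction hypothesis and (ii) give

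$$G_0\models\chi(\mathbf j,j)\iff G_{\gamma'}\models\chi(\mathbf j,j)\iff G_\gamma\models\chi(\mathbf j,\pi_F j).$$

Since $\pi_F$ permutes the nodes with location $L_0$, equally many of them satisfy $\chi$ in the two diagrams. Summing over locations proves the claim. The lemma is the case of the empty assignment. ∎

### Proof of Theorem 1

There is a constant $h>0$ such that, for all large even $N$, some simple 3-regular graph $\Gamma$ on $N$ vertices has at least $h|U|$ edges leaving every vertex set $U$ with $|U|\le N/2$ (Bollobás, 1988). Such a graph is connected. Put

$$k=\left\lfloor \frac{hN}{4(h+3)}\right\rfloor .$$

Delete at most $2k$ vertices. Every edge leaving a remaining component ends at a deleted vertex, and there are at most $6k$ such edges. The components that are not large therefore contain at most $6k/h$ vertices in total. Since $2k+6k/h\le N/2$, a large component remains.

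Take $G=G_\gamma$ for any vertex $\gamma$, and $G'=G_0$. Their number of nodes $n$ lies between $N$ and a constant times $N$. So $k\ge\varepsilon n$ for a fixed $\varepsilon>0$ and all large even $N$. Lemma 3 gives the first assertion, and Lemmas 1 and 2 give the other two. ∎

### Proof of Theorem 2

For the first part, we write the system $M(x)u=0$ as a scheme. Introduce an unknown $o$ with the equation $o+o=o$, which forces $o=0$. Introduce an unknown for each product $x_lu_j$. Form positive integer multiples by repeated doubling and addition. In each row, sum the terms with positive coefficients and, separately, the negatives of the terms with negative coefficients, starting both sums from $o$. Equate the two sums, omitting rows that are zero.

Each added unknown is determined by the preceding ones. So the scheme has polynomial size, and its solution space is isomorphic to the kernel of $M(x)$. Now apply Lemma 1.

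For the second part, recall that a model is locally identified if and only if the Jacobian of (1) has full column rank for generic $\theta$ (see Foygel et al., 2012). With $K=dC\,(I-C)^{-1}$,

$$d\Sigma=(I-C)^{-1}\left(d\Psi+K\Psi+\Psi K^T\right)(I-C)^{-T}.$$

The entries of $d\Psi$ are free on the diagonal and on the arcs. The kernel of the Jacobian is therefore isomorphic to the space of matrices $K$ satisfying

$$[K(I-C)]_{ji}=0\ \text{ unless } i\to j,\qquad [K\Psi+\Psi K^T]_{ij}=0\ \text{ unless } i=j\text{ or } i\leftrightarrow j .$$

This linear system has $n^2$ unknowns and $O(n^2)$ equations. Its coefficients are integer affine forms in $\theta$. If it has fewer equations than unknowns, output the $1\times1$ zero matrix. Otherwise, make its matrix square by appending columns of new indeterminates. The determinant is a nonzero polynomial exactly when the original columns are generically independent. ∎

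The second part recovers the familiar numerical rank test (Bekker, Merckens, & Wansbeek, 1994), which runs in randomized polynomial time (Schwartz, 1980). The first part shows what it would take to do without it.

### Corollary 2

Fix any of the three senses of identification. Suppose that on $\mathcal D$ it can be decided in deterministic polynomial time, or merely that its failure is characterized by an obstruction of polynomial size that can be checked in polynomial time. Then either NEXP has no Boolean circuits of polynomial size, or the permanent has no arithmetic formulas of polynomial size.

**Proof.** By Theorem 2, the set of matrices with $\det M(x)\equiv0$ would belong to NP. Every arithmetic formula can be written as such a determinant (Valiant, 1979), so identity testing for formulas over the integers would belong to NP. Kabanets and Impagliazzo (2004) showed that this implies one of the two stated lower bounds. ∎

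## EXAMPLE

Two small schemes show the mechanism. Both have the unknowns $s,u,v,t$ and use each of the indeterminates $x,y$ twice:

$$\begin{aligned}
S:&\quad u=xs,\quad t=xu,\quad v=ys,\quad t=yv;\\
S':&\quad u=xs,\quad t=yu,\quad v=ys,\quad t=xv.
\end{aligned}$$

Their diagrams have the same arrows and the same number of arcs. They differ only in which instrument is assumed uncorrelated with the error of the second equation's gate, and which with that of the fourth.

With the columns ordered as $s,u,v,t$, the tests reduce by (5) to homogeneous systems with the matrices

$$\begin{bmatrix}\bar x&-1&0&0\\0&\bar x&0&-1\\ \bar y&0&-1&0\\0&0&\bar y&-1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\bar x&-1&0&0\\0&\bar y&0&-1\\ \bar y&0&-1&0\\0&0&\bar x&-1\end{bmatrix}.$$

The two matrices have the same pattern of zeros. The first is nonsingular unless $\bar x^2=\bar y^2$, that is, unless

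$$\sigma_{xA}^2\sigma_{yB}^2=\sigma_{yA}^2\sigma_{xB}^2 .$$

Thus $G(S)$ is identified. The second always has the null vector $(1,\bar x,\bar y,\bar x\bar y)$. So $G(S')$ has infinitely many solutions, for the sole reason that multiplication is commutative.

A condition that follows both chains and records the instruments it meets can still separate these two diagrams. Definition 5 defeats such a condition by replacing each indeterminate with a difference $d_f$, whose sign changes when two instruments are interchanged. Identification then depends on the product of the signs of all the vertex stages.

## RELATIONS TO EXISTING CONDITIONS

Two results from logic indicate the reach of Definition 1. *Fixed-point logic with counting* extends first-order logic by arithmetic on the sizes of definable sets and by iteration of definable rules.

- Each of its formulas is equivalent, on structures of any given size, to a counting formula whose width does not depend on that size (Otto, 1997).
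- It expresses the feasibility of a linear program, the value of a maximum flow and the size of a maximum matching (Anderson, Dawar, & Holm, 2015).

It is also closed under passing to auxiliary graphs whose nodes are definable tuples of bounded length.

The half-trek criterion repeatedly marks a node as solved when a flow network, defined from the diagram and the previously solved nodes, carries as much flow as the node has parents. The companion condition for nonidentification is a single flow computation (Foygel et al., 2012, Section 6). Both therefore have bounded width. For large $n$, both are inconclusive on $G$ and on $G'$, as is every sound refinement assembled from the same operations.

The criterion of van der Zander (2026) uses ancestor relations, connected components, bipartiteness and node counts, so it too has bounded width. A complete counting condition thus exists when the arrows form a tree with one parent per nonroot node. None exists once two parents are allowed.

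Some criteria search over arbitrary sets of nodes. An example is the conditional instrumental variable of Brito and Pearl (2002, Lemma 3), which asks for a conditioning set with certain $d$-separation properties. Its existence can be stated in *monadic second-order logic*, which has quantifiers over nodes and over sets of nodes but cannot compare the sizes of sets. This language does not suffice either.

### Theorem 3

No sentence of monadic second-order logic characterizes identification on $\mathcal D$, in any of the three senses.

**Proof.** Given a word $\mathsf a^{l}\mathsf b^{l'}$ with $l,l'\ge1$, take unknowns $u_1,\dots,u_{l+l'}$ and write $u_0=u_{l+l'}$. At position $i$, impose $u_i=xu_{i-1}$ if the letter is $\mathsf a$, and $u_{i-1}=xu_i$ if it is $\mathsf b$. The scheme reduces to $u_0=x^{l-l'}u_0$. By Lemma 1, its diagram is identified, in any of the three senses, exactly when $l\ne l'$.

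The diagram has five fixed nodes and twenty nodes for each position. The edges between two nodes depend only on their roles, on the letters at their positions, and on whether one position equals or cyclically succeeds the other. The diagram is therefore obtained from the word by a fixed monadic second-order transduction.

Under such a transduction, the words whose images satisfy a given sentence form a regular language (Büchi, 1960; Courcelle & Engelfriet, 2012). The language $\{\mathsf a^{l}\mathsf b^{l'}:l,l'\geq 1,\ l\neq l'\}$ is not regular. ∎

## CONCLUSION AND DISCUSSION

Recursive models without bows are always identified. Once pairwise disjoint bows are admitted, no counting condition of sublinear width decides identification, even with at most two parents per variable. The same applies to the dimension of the model, and hence to the degrees of freedom of a test of fit. The diagrams $G$ and $G'$ have equally many parameters, but their sets of covariance matrices differ in dimension. For local identification, the numerical rank test already solves a problem equivalent to testing an arbitrary symbolic determinant.

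The unconditional results do not cover conditions that rely on an arbitrary numbering of the variables, use linear algebra modulo 2, or combine set quantifiers with counting. For these we have only Corollary 2, which is a barrier and not a proof of impossibility. For identification and rational identification, Theorem 2 gives a lower bound on complexity but no matching upper bound. Finally, our diagrams have many arcs and a growing number of bows. The results leave room for complete graphical conditions on restricted classes, such as diagrams of bounded degree or with a bounded number of bows.

## REFERENCES

Anderson, M., Dawar, A., & Holm, B. (2015). Solving linear programs without breaking abstractions. *Journal of the ACM, 62*(6), Article 48.

Bekker, P. A., Merckens, A., & Wansbeek, T. J. (1994). *Identification, equivalent models, and computer algebra*. Boston: Academic.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics, 9,* 241–244.

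Brito, C., & Pearl, J. (2002). A new identification condition for recursive models with correlated errors. *Structural Equation Modeling, 9,* 459–474.

Brito, C., & Pearl, J. (2006). Graphical condition for identification in recursive SEM. In *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*.

Büchi, J. R. (1960). Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik, 6,* 66–92.

Cai, J.-Y., Fürer, M., & Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica, 12,* 389–410.

Courcelle, B., & Engelfriet, J. (2012). *Graph structure and monadic second-order logic*. Cambridge, England: Cambridge University Press.

Dörfler, J., van der Zander, B., Bläser, M., & Liśkiewicz, M. (2024). *On the complexity of identification in linear structural causal models*. arXiv:2407.12528.

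Drton, M., Foygel, R., & Sullivant, S. (2011). Global identifiability of linear structural equation models. *Annals of Statistics, 39,* 865–886.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards, 71B,* 241–245.

Foygel, R., Draisma, J., & Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics, 40,* 1682–1713.

Gupta, A., & Bläser, M. (2024). Identification for tree-shaped structural causal models in polynomial time. In *Proceedings of the 38th AAAI Conference on Artificial Intelligence*.

Kabanets, V., & Impagliazzo, R. (2004). Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity, 13,* 1–46.

Kumor, D., Cinelli, C., & Bareinboim, E. (2020). Efficient identification in linear structural causal models with auxiliary cutsets. In *Proceedings of the 37th International Conference on Machine Learning*.

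Okamoto, M. (1973). Distinctness of the eigenvalues of a quadratic form in a multivariate sample. *Annals of Statistics, 1,* 763–765.

Otto, M. (1997). *Bounded variable logics and counting*. Berlin: Springer.

Rigdon, E. E. (1995). A necessary and sufficient identification rule for structural models estimated in practice. *Multivariate Behavioral Research, 30,* 359–383.

Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM, 27,* 701–717.

Shpitser, I., & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of the 21st National Conference on Artificial Intelligence*.

Tramontano, D., Drton, M., & Etesami, J. (2024). *Parameter identification in linear non-Gaussian causal models under general confounding*. arXiv:2405.20856.

Valiant, L. G. (1979). Completeness classes in algebra. In *Proceedings of the 11th ACM Symposium on Theory of Computing* (pp. 249–261).

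van der Zander, B. (2026). *Generic identification in tree-shaped structural causal models: A complete graphical criterion*. arXiv:2612.49087.

Weihs, L., Robinson, B., Dufresne, E., Kenkel, J., Kubjas, K., McGee, R., II, Nguyen, N., Robeva, E., & Drton, M. (2018). Determinantal generalizations of instrumental variables. *Journal of Causal Inference, 6*(1).
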